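\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bR}{\overline{\mathcal R}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\op}{\mathrm{op}}

\title{Controllability of the propagator of the one-dimensional wave equation by a multiplicative control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which evolution operators can be produced by a real square integrable potential $v(x,t)$ in the Dirichlet wave equation on $(0,l)$. Up to the free flow, in any time $T>5l$ they form exactly an explicit infinite-dimensional group $G$ of symplectic operators. This is false for $T<2l$. If the potential is confined to a nonempty open set $\omega$, the attainable operators are dense in $G$ after a time that depends only on $\omega$ and $l$. They fill $G$ in finite time if and only if $\omega\cup(l-\omega)$ has full measure. From any such $\omega$, one control steers a finite linearly independent family of states exactly to any other with the same symplectic products, in a time independent of the families and of their size. For a class of semilinear equations controlled on the whole interval, we also describe all attainable differentials of the flow in time $T>5l$.
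\end{abstract}

{\bf Keywords}: Multiplicative control, wave equation, propagator, symplectic group, approximate controllability, exact controllability.

\section{Introduction}

This paper is concerned with the bilinear system
\begin{equation}\label{wave}
\left\{
\begin{array}{ll}
w_{tt}=w_{xx}+v(x,t)w, & \hbox{in } \Omega\times(0,T),\\
w(0,t)=w(l,t)=0, & \hbox{in } (0,T),\\
w(x,0)=w_1,\ w_t(x,0)=w_2, & \hbox{in } \Omega,
\end{array}
\right.
\end{equation}
where $\Omega=(0,l)$. The control $v$ is real, square integrable, and vanishes for $x$ outside a nonempty open set $\omega\subset\Omega$. The state space is $H=H_0^1(\Omega)\times L^2(\Omega)$. Each control defines a propagator $U_v(T):(w_1,w_2)\mapsto(w(T),w_t(T))$, and we write $S(T)=U_0(T)$. We want to describe the set of these operators. In other words, we prescribe a target for every initial state, and ask for one control that achieves all the targets at once. With an additive control there is no such problem, since the difference of two solutions does not depend on the control.

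Multiplicative control of waves has so far been studied mainly for one initial state at a time. Ball, Marsden and Slemrod \cite{bms} found the basic obstruction to exact controllability by scalar controls, and Beauchard \cite{bea} obtained local exact controllability in stronger norms. Controls depending on $x$ and $t$ were used by Khapalov \cite{kha} and by Ouzahra \cite{ouz}. The latter work, which is our starting point, treats semilinear equations. It reaches certain classes of targets approximately, and in one dimension exactly, under assumptions on the target and on an associated additive system. It also considers control times that are uniform in the initial state. Global approximate controllability on tori is studied by Pozzoli \cite{poz} and by Beauchard, Perrin and Pozzoli \cite{bpp}, who approximate some particular operators in the strong topology along the way.

For Schr\"odinger equations, approximate controllability of the propagator in the strong topology is well established \cite{bccs,key}, and Morancey and Nersesyan \cite{mn} control finitely many regular states exactly, in a time that depends on the states. The recovery of a time-dependent potential from an evolution operator belongs to nonstationary inverse scattering \cite{niz}. We know of no earlier global exact controllability result for the propagator of a wave equation.

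The propagators of \eqref{wave} obey two restrictions. They preserve the symplectic form
$$
\sigma(y,z)=\int_\Omega (y_1z_2-y_2z_1)\,dx ,
$$
and $S(-T)U_v(T)-I$ is given by a square integrable kernel, in the sense of \eqref{kernel} below. These restrictions define a group $G$. It contains every symplectic $g$ for which $g-I$ extends to a Hilbert--Schmidt operator from $H_-=L^2(\Omega)\times H^{-1}(\Omega)$ to $H$. Our main result, Theorem \ref{thm-exact}, says that for $\omega=\Omega$ there is no other restriction:
$$
\{U_v(T):\ v\in L^2(\Omega\times(0,T))\}=S(T)\,G\qquad\hbox{for every } T>5l .
$$
For a general $\omega$, the corresponding equality holds for large $T$ if and only if almost every \emph{pair} of rays meets in $\omega$. This replaces the geometric control condition of \cite{blr}, which concerns single rays. The time does not depend on the target, although $G$ is infinite-dimensional and unbounded.

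Section II introduces $G$. There we first approximate the operators that change only the velocity, and then all of $G$, in norm and from an arbitrary $\omega$. Section III contains the exact results: for the propagator, for finite families of states, and for the differential of a semilinear flow. It ends with an example.

\section{Approximate controllability}

\subsection{Preliminaries}

All spaces are real. Let $\T=\R/2l\mathbb Z$. A free solution has the form $w=a(t+x)-a(t-x)$, where $a\in H^1(\T)$ is determined up to a constant by $2a'=w_1'+w_2$, the data being extended as odd functions. We identify the state $y=(w_1,w_2)$ with $a\in H^1(\T)/\R$. Taking $a$ with zero mean, we have
$$
\|y\|_H^2=2\|a'\|_{L^2}^2,\qquad \|y\|_{H_-}^2=2\|a\|_{L^2}^2,\qquad
\sigma(a,c)=2\int_\T ac',\qquad S(t)a=a(\cdot+t).
$$

Let $\cA$ be the space of operators $X$ on $H$ of the form
\begin{equation}\label{kernel}
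(Xa)'(\xi)=\int_\T k_X(\xi,\eta)\big(a(\xi)-a(\eta)\big)\,d\eta ,
\end{equation}
where $k_X\in L^2(\T^2)$ satisfies
$$
\int_\T k_X(\xi,\eta)\,d\eta=\int_\T k_X(\eta,\xi)\,d\eta=:m_X(\xi).
$$
This condition says that the right side of \eqref{kernel} has zero mean. Testing with functions of disjoint supports shows that $X$ determines $k_X$. We set $\|X\|_\cA=\|k_X\|_{L^2}$. This norm dominates the operator norm, up to a constant. Moreover $\|Xa\|_H\le C\|X\|_\cA\|a\|_\infty$, so $X$ is compact.

The subspace $\cA_0=\{X:m_X=0\}$ is, isometrically, the space of Hilbert--Schmidt operators from $H_-$ to $H$. Hence
\begin{equation}\label{ideal}
\|MXM'\|_\cA\le\|M\|_{\mathcal L(H)}\|X\|_\cA\|M'\|_{\mathcal L(H_-)},\qquad X\in\cA_0 .
\end{equation}
For $y,z\in H$, the operator $y\otimes z=\sigma(z,\cdot)\,y$ belongs to $\cA_0$ and has norm $\|y\|_H\|z\|_H$.

The adjoint $X^\dagger$, defined by $\sigma(Xa,c)=\sigma(a,X^\dagger c)$, has kernel $-k_X(\eta,\xi)$. Thus $\mathfrak g=\{X\in\cA:X^\dagger=-X\}$ corresponds to the symmetric kernels. For $\phi\in L^2(\T^2)$, we denote by $\|\phi\|_\op$ the norm on $L^2(\T)$ of the integral operator with kernel $\phi$.

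\begin{lem}\label{lem-prod}
Let $Y\in\cA$ and $\mu\in L^2(\T)$. Let $X\in\mathcal L(H)$ satisfy $|(Xa)'|\le\mu\|a\|_\infty$ a.e., for every $a\in H^1(\T)$. Then $XY\in\cA_0$ and $\|XY\|_\cA\le C\|\mu\|_{L^2}\|Y\|_\cA$. Moreover, for all $\phi\in L^2(\T^2)$ and all integers $N\ge1$,
\begin{equation}\label{lowrank}
|\langle k_{XY},\phi\rangle|\le C\|\mu\|_{L^2}\|Y\|_\cA\big(N^{1/2}\|\phi\|_\op+N^{-1/2}\|\phi\|_{L^2}\big).
\end{equation}
The constant $C$ depends only on $l$.
\end{lem}

\begin{proof}
The measure $\big(m_Y(\xi)^2+\|k_Y(\xi,\cdot)\|_{L^2}^2\big)d\xi$ has mass at most $C\|Y\|^2_\cA$. Divide $\T$ into $N$ arcs of equal mass. By the Cauchy--Schwarz inequality, the integral of $|(Ya)'|$ over each arc is at most $CN^{-1/2}\|Y\|_\cA\|a\|_{L^2}$. Let $\Pi$ be the piecewise linear interpolation at the endpoints of the arcs. The same quantity then bounds $\|(I-\Pi)Ya\|_\infty$, so that $Z=X(I-\Pi)Y$ satisfies
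$$
|(Za)'(\xi)|\le CN^{-1/2}\|Y\|_\cA\,\mu(\xi)\|a\|_{L^2}\quad\hbox{a.e.}
$$
Apply this to the finite rational combinations of the orthonormal trigonometric basis $(a_j)$. We get $\sum_j|(Za_j)'(\xi)|^2\le C^2N^{-1}\|Y\|_\cA^2\,\mu(\xi)^2$ a.e. Hence $Z\in\cA_0$ and $\|Z\|_\cA\le CN^{-1/2}\|\mu\|_{L^2}\|Y\|_\cA$.

For $N=1$ the interpolant is constant, so $Z=XY$, which proves the first assertion. For general $N$, the operator $XY-Z$ has rank at most $N$. The integral operator with kernel $k_{XY-Z}$ therefore has trace norm at most $N^{1/2}\|XY-Z\|_\cA$, and \eqref{lowrank} follows.
\end{proof}

The lemma applies to any $X\in\cA$, with $\mu=2\int|k_X(\cdot,\eta)|d\eta$. So $\cA$ is a Banach algebra, up to a constant factor in the norm, and $\cA\cA\subset\cA_0$. We define
$$
G=\{g\in I+\cA:\ \sigma(gy,gz)=\sigma(y,z)\ \hbox{for all } y,z\in H\},\qquad G_0=G\cap(I+\cA_0).
$$
An element of $G$ is an injective compact perturbation of $I$. It is thus invertible, and $g^{-1}=g^\dagger$. Hence $G$ is a topological group, complete for the distance $\|g-h\|_\cA$. The map $m(g)=m_{g-I}$ is a continuous homomorphism from $G$ to $(L^2(\T),+)$ with kernel $G_0$. If $X\in\mathfrak g$, then $e^X\in G$ and $m(e^X)=m_X$.

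A \emph{control on $(t_0,t_1)$} is a function $v\in L^2(\omega\times(t_0,t_1))$. We extend it by zero, and then as an even $2l$-periodic function of $x$. Let $B(y_1,y_2)=(0,y_1)$ and $A_v(t)=S(-t)v(\cdot,t)BS(t)$, so that
\begin{equation}\label{Av}
(A_v(t)a)'(\xi)=\tfrac12\,v(\xi-t,t)\big(a(\xi)-a(2t-\xi)\big).
\end{equation}
If $y(t)$ is a mild solution of the controlled equation, then $\tilde y=S(-t)y$ solves $\tilde y'=A_v(t)\tilde y$. We denote by $g_v$ the operator $\tilde y(t_0)\mapsto\tilde y(t_1)$. For a control on $(0,T)$,
$$
U_v(T)=S(T)g_v .
$$
Finally, let $\Psi:\T\times\R\to\T^2$ be the map $\Psi(x,t)=(t+x,t-x)$. It sends each $\T\times[t_0,t_0+l)$ bijectively onto $\T^2$ and doubles areas.

\begin{lem}\label{lem-flow}
For every control $v$ on $(t_0,t_1)$ we have $g_v\in G$, and $v\mapsto g_v-I$ is analytic with values in $\cA$. Moreover
\begin{equation}\label{dyson}
g_v=I+X_v+\int_{t_0}^{t_1}A_v(t)Y_v(t)\,dt,\qquad \|Y_v(t)\|_\cA\le C\|v\|_{L^2}e^{C\|v\|_{L^2}},
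\end{equation}
where $C$ depends only on $l$ and $t_1-t_0$. Here $X_v=\int A_v(t)dt$ belongs to $\mathfrak g$, and
\begin{equation}\label{kv}
k_{X_v}(\xi,\eta)=\frac14\sum_{\Psi(x,t)=(\xi,\eta)}v(x,t),\qquad m(g_v)(\xi)=m_{X_v}(\xi)=\frac12\int v(\xi-t,t)\,dt .
\end{equation}
\end{lem}

\begin{proof}
Integrate \eqref{Av} and substitute $\eta=2t-\xi$. This gives the formulas for $k_{X_v}$ and $m_{X_v}$, and the bound $\|X_v\|_\cA\le C\|v\|_{L^2}$. The kernel is symmetric because $v$ is even.

The evolution operator from $t_0$ to $t$ is $I+Y_v(t)$, where
$$
Y_v(t)=X_{v{\bf 1}_{(t_0,t)}}+\int_{t_0}^tA_v(s)Y_v(s)\,ds .
$$
By \eqref{Av} and Lemma \ref{lem-prod}, left multiplication by $A_v(s)$ maps $\cA$ into the separable Hilbert space $\cA_0$, with norm at most $C\|v(\cdot,s)\|_{L^2}$. Picard iteration therefore writes $Y_v$ as a series in $C([t_0,t_1];\cA)$. Its $n$th term is a homogeneous polynomial of degree $n$ in $v$, of norm at most $C^n\|v\|_{L^2}^n/(n-1)!$, and lies in $\cA_0$ for $n\ge2$. This proves \eqref{dyson}, the analyticity and $m(g_v)=m_{X_v}$. Lastly $A_v(t)^\dagger=-A_v(t)$, so $g_v$ preserves $\sigma$.
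\end{proof}

Let $\cR(t_0,t_1)$ be the set of all $g_v$ with $v$ a control on $(t_0,t_1)$, and let $\bR(t_0,t_1)$ be its closure in $G$. These sets increase with the interval. Put $p=l$ if $\omega=\Omega$, and $p=2l$ otherwise. Then
\begin{equation}\label{rules}
\begin{gathered}
\cR(t_1,t_2)\cR(t_0,t_1)\subset\cR(t_0,t_2),\qquad
\cR(t_0+\tau,t_1+\tau)=S(-\tau)\cR(t_0,t_1)S(\tau),\\
\cR(t_0+p,t_1+p)=\cR(t_0,t_1).
\end{gathered}
\end{equation}
The last relation holds because $S(2l)=I$ and $S(l)y=-y(l-\cdot)$. Conjugation by $S(\tau)$ translates kernels, so it is an isometry of $G$ that preserves $G_0$. Consequently \eqref{rules} also holds for $\bR$.

We will need some linear algebra. By a \emph{symplectic subspace} we mean a finite-dimensional $D\subset H$ on which $\sigma$ is nondegenerate. We extend the elements of its symplectic group $\Sp(D)$ by the identity on the $\sigma$-orthogonal complement $D^\sigma$, so that $\Sp(D)\subset G_0$. The \emph{Gram matrix} of a family $(y^i)$ is $(\sigma(y^i,y^j))$. By Witt's theorem \cite{art}, two linearly independent families in $D$ with the same Gram matrix differ by an element of $\Sp(D)$.

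The form $\sigma$ is nondegenerate on $H$, and on $C_c^\infty(O)$ for any nonempty open $O\subsetneq\T$. In each of these spaces, every finite set is therefore contained in a symplectic subspace, and every subspace of finite codimension contains symplectic subspaces of all even dimensions.

For a finite-dimensional $L\subset H$ on which $\sigma$ vanishes, let
$$
\cN(L)=\Big\{I+\sum_{i,j}c_{ij}\,y^i\otimes y^j:\ y^i\in L,\ c_{ij}=c_{ji}\Big\}.
$$
For an invertible symplectic $M$ we have $M\cN(L)M^{-1}=\cN(ML)$. If $L$ is Lagrangian in $D$, then $\cN(L)$ is the subgroup of $\Sp(D)$ fixing $L$ pointwise, and it acts transitively on the Lagrangians transverse to $L$.

Let $\lambda_j=j\pi/l$, let $F_N$ be the span of $\sin\lambda_1x,\dots,\sin\lambda_Nx$, and let $E_N=F_N\times F_N$. In the variable $a$, the space $E_N$ consists of the trigonometric polynomials of degree at most $N$, modulo constants. Part (ii) of the next lemma is a variant of the unit triangular factorizations of symplectic matrices (see \cite{jtz}).

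\begin{lem}\label{lem-alg}
(i) The union of the groups $\Sp(E_N)$ is dense in $G_0$.

(ii) Let $L_0,\dots,L_3$ be Lagrangians of a symplectic subspace $D$, with $L_j\cap L_{j+1}=\{0\}$ for $j=0,1,2$. Then $\cN(L_3)\cN(L_2)\cN(L_1)\cN(L_0)$ is dense in $\Sp(D)$.
\end{lem}

\begin{proof}
(i) Let $\Pi_N=\Pi_N^\dagger$ be the Fourier projection onto $E_N$. For $g=I+X\in G_0$, the operators $g_N=I+\Pi_NX\Pi_N$ tend to $g$. Thus $g_N^\dagger g_N=I+Z_N$, where $Z_N=Z_N^\dagger=\Pi_NZ_N\Pi_N\to0$ in $\cA$. For large $N$ the binomial series defines $g_N(I+Z_N)^{-1/2}$. This operator belongs to $\Sp(E_N)$ and tends to $g$.

(ii) For $h\in\Sp(D)$, consider the form $\beta_h(y,z)=\sigma(y,hz)$ on $L_3\times L_0$. It is nondegenerate exactly when $hL_0$ is transverse to $L_3$. Such $h$ are dense, since $\det\beta_h$ is a nonzero analytic function on the connected group $\Sp(D)$. Fix one of them.

Choose symplectic coordinates $(r,s)\in\R^N\times\R^N$ with $L_1=\{s=0\}$ and $L_2=\{r=0\}$. Then $L_0=\{(M_0s,s)\}$ and $L_3=\{(r,M_3r)\}$, with $M_0,M_3$ symmetric. Given symmetric matrices $C_1,C_2$, there are $n_1\in\cN(L_1)$ and $n_2\in\cN(L_2)$ such that
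$$
n_1(M_0s,s)=(C_1s,s),\qquad n_2^{-1}(r,M_3r)=(r,C_2r).
$$
The matrix of $\beta_{n_2n_1}$ is then $I-C_2C_1$. By a theorem of Frobenius, every real square matrix is a product of two real symmetric matrices (see \cite{bos}). We can therefore arrange that $\beta_{n_2n_1}=\beta_h$.

Now $n_2n_1L_0$ is transverse to $L_3$, so there is $n_3\in\cN(L_3)$ for which $h'=n_3n_2n_1$ satisfies $h'L_0=hL_0$. We still have $\beta_{h'}=\beta_h$. For $z\in L_0$ this gives $h'z-hz\in hL_0\cap L_3=\{0\}$. Hence $h\in h'\cN(L_0)$.
\end{proof}

\subsection{A partial result: changing the velocity}

The static control $b(x)/\epsilon$, applied during a short time $\epsilon$, approximately adds $bw_1$ to the velocity. This is the mechanism of \cite[Theorem 1]{ouz}, and it goes back to Khapalov \cite{kha}. Pairs of opposite impulses of this kind are used in \cite{poz,bpp}.

In our setting a single impulse diverges in $G$ as $\epsilon\to0$. The next lemma shows that the divergence cancels if the opposite impulse is applied a whole number of periods later. Between the two impulses the solutions are large, so that a small control has a large effect. This is in the spirit of Coron's return method \cite{cor}. We write $W(t)u$ for the first component of $S(t)(0,u)$.

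\begin{lem}\label{lem-kick}
Let $b\in L^\infty(\Omega)$ vanish outside $\omega$, and let $K=I+bB$. Let $j\ge1$ be an integer and $0<\delta<p$. If $h\in G_0\cap\bR(\delta,jp)$, then $K^{-1}hK\in\bR(0,jp+\delta)$.
\end{lem}

\begin{proof}
For $0<\epsilon<\delta$, let $K_\epsilon^\pm=g_v$ with $v=\pm\epsilon^{-1}b(x){\bf 1}_{(0,\epsilon)}(t)$. Both operators belong to $\cR(0,\delta)=\cR(jp,jp+\delta)$. Hence
\begin{equation}\label{sandwich}
K_\epsilon^-hK_\epsilon^+=K_\epsilon^-K_\epsilon^++K_\epsilon^-(h-I)K_\epsilon^+\in\bR(0,jp+\delta).
\end{equation}
With $B_s=S(-s)bBS(s)$, we have
$$
K_\epsilon^\pm=I+\sum_{n\ge1}(\pm\epsilon^{-1})^n\int_{0<s_1<\dots<s_n<\epsilon}B_{s_n}\cdots B_{s_1}\,ds .
$$
The operator $bB$ is bounded from $H_-$ to $H$, hence compact on both spaces. Thus $B_s\to bB$ in norm as $s\to0$. Since $(bB)^2=0$, it follows that $K_\epsilon^\pm\to K^{\pm1}$ in $\mathcal L(H)$ and in $\mathcal L(H_-)$. By \eqref{ideal}, the last term in \eqref{sandwich} tends to $K^{-1}(h-I)K$ in $\cA$.

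It remains to prove that $K_\epsilon^-K_\epsilon^+\to I$ in $G$. We have $bBS(r)bB\,y=(0,bW(r)by_1)$, and $W(r)$ has eigenvalues $\lambda_i^{-1}\sin\lambda_ir$. Therefore, for $s_1,s_2\in[0,\epsilon]$,
$$
\|B_{s_2}B_{s_1}\|_\cA\le\theta(\epsilon):=\|b\|_\infty^2\Big(\sum_{i\ge1}\min(\epsilon^2,\lambda_i^{-2})\Big)^{1/2},
$$
and $\theta(\epsilon)\to0$. In the product $K_\epsilon^-K_\epsilon^+$, the terms of degree one cancel. The term of degree $n\ge2$ is an integral of products $\pm B_{s_n}\cdots B_{s_1}$ against a measure of mass $2^n/n!$. So \eqref{ideal} gives
$$
\|K_\epsilon^-K_\epsilon^+-I\|_\cA\le\theta(\epsilon)\sum_{n\ge2}\frac{2^n}{n!}\|bB\|_{\mathcal L(H)}^{n-2}\longrightarrow0 .
$$
\end{proof}

\begin{theorem}\label{thm-shear}
Let $J\subset\omega$ be an open interval. Let $Q$ be an integral operator on $L^2(\Omega)$ whose kernel $q$ is symmetric, square integrable, and zero outside $J\times J$. Then the operator
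$$
(w_1,w_2)\longmapsto(w_1,w_2+Qw_1)
$$
belongs to $\bR(0,p+\delta)$ for every $\delta>0$.
\end{theorem}

\begin{proof}
The distance in $G$ between two such operators is the $L^2$ distance between their kernels $q$. So we may assume that $q$ is smooth, with compact support in $J\times J$ minus the diagonal.

Put $\phi(x,t)=2q(x-t,x+t)$ for $t>0$, and $\phi=0$ for $t\le0$. This function is smooth and compactly supported in the triangle $\{t>0,\ x\pm t\in J\}\subset J\times(0,l/2)$. After decreasing $\delta$, the function $v=\phi_{tt}-\phi_{xx}$ is a control on $(\delta,p)$. Since $v=(\partial_t-\partial_x)(\phi_t+\phi_x)$, formula \eqref{kv} gives $m_{X_v}=0$. By Lemmas \ref{lem-prod} and \ref{lem-flow},
$$
h_R:=g_{v/R^2}=I+R^{-2}X_v+O(R^{-4})\in G_0\cap\cR(\delta,p)\qquad(R\to\infty),
$$
with the remainder measured in $\cA_0$. Apply Lemma \ref{lem-kick} with $b=R{\bf 1}_J$, and use \eqref{ideal}. We find that $\bR(0,p+\delta)$ contains
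$$
\lim_{R\to\infty}(I-R{\bf 1}_JB)h_R(I+R{\bf 1}_JB)=I-{\bf 1}_JB\,X_v\,{\bf 1}_JB .
$$
The first component of $X_v(0,u)$ is $-\int W(t)v(\cdot,t)W(t)u\,dt$. So the limit is the map $(w_1,w_2)\mapsto(w_1,w_2+\tilde Qw_1)$, where $\tilde Q$ is the symmetric operator ${\bf 1}_J\int W(t)v(\cdot,t)W(t)dt\,{\bf 1}_J$.

Let $u\in C_c^\infty(J)$ and $z=W(t)u$. On the triangle we have $z=\frac12\int_{x-t}^{x+t}u$, and so
$$
(\partial_t^2-\partial_x^2)(z^2)=2(z_t^2-z_x^2)=2u(x-t)u(x+t).
$$
Integrating by parts, we obtain
$$
\langle\tilde Qu,u\rangle=\iint vz^2\,dx\,dt=4\iint_{t>0}q(x-t,x+t)u(x-t)u(x+t)\,dx\,dt=\langle Qu,u\rangle .
$$
Hence $\tilde Q=Q$.
\end{proof}

\subsection{Global approximate controllability}

From now on we fix an open interval $J\subset\omega$, of length $d$, and set
$$
T_\omega=132\,l^2/d .
$$

\begin{theorem}\label{thm-dense}
For every nonempty open $\omega$ and every $T\ge T_\omega$, the set $\cR(0,T)$ is dense in $G$. If $\omega=\Omega$, it is dense for every $T>4l$.
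\end{theorem}

\begin{proof}
{\bf Step 1.} \emph{If $\omega=\Omega$ and $T>4l$, then $G_0\subset\bR(0,T)$.}

Fix $N$, and choose $0<\delta<l/N$ with $4(l+\delta)\le T$. The Lagrangians $L_j=S(-j\delta)(\{0\}\times F_N)$ of $E_N$ satisfy $L_j\cap L_{j+1}=\{0\}$, because $\sin\lambda_i\delta\ne0$ for $1\le i\le N$. By Theorem \ref{thm-shear}, applied to the interval $\Omega$, and by \eqref{rules},
$$
\cN(L_j)\subset\bR(j\delta,j\delta+l+\delta)=\bR\big(j(l+\delta),(j+1)(l+\delta)\big).
$$
Lemma \ref{lem-alg}(ii) gives $\Sp(E_N)\subset\bR(0,T)$, and Lemma \ref{lem-alg}(i) gives the claim.

In Steps 2 and 3 we assume that $\omega\ne\Omega$, so that $p=2l$.

\medskip
{\bf Step 2.} \emph{If $O\subset\T$ is an open arc of length $d$ and $D\subset C_c^\infty(O)$ is symplectic, then $\Sp(D)\subset\bR(0,11p)$.}

Let $F\subset C_c^\infty(J)$ be a finite-dimensional space of functions of $x$, and let $L=\{0\}\times F$. By Theorem \ref{thm-shear} and \eqref{rules}, we have $\cN(L)\subset\bR(0,2p)$, and $\cN(S(-\tau)L)\subset\bR(\tau,2p)$ for small $\tau>0$. Lemma \ref{lem-kick} with $b=-\tau^{-1}{\bf 1}_J$ then gives
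$$
\cN(M_\tau L)\subset\bR(0,3p),\qquad M_\tau=(I+\tau^{-1}{\bf 1}_JB)S(-\tau).
$$
For $u\in F$ and small $\tau$, the function $W(\tau)u$ is supported in $J$. Hence
$$
\tau^{-1}M_\tau(0,u)=\tau^{-1}\big(-W(\tau)u,\ W'(\tau)u-\tau^{-1}W(\tau)u\big)\longrightarrow(-u,0)\quad\hbox{in } H,
$$
since $W'(\tau)u$ and $\tau^{-1}W(\tau)u$ both equal $u+O(\tau^2)$ in $H_0^1$. By the continuity of $\otimes$, we obtain $\cN(F\times\{0\})\subset\bR(0,3p)$.

Lemma \ref{lem-alg}(ii), with $L_0=L_2=L$ and $L_1=L_3=F\times\{0\}$, now yields $\Sp(F\times F)\subset\bR(0,10p)$. Write $O=\tau+J$ with $0\le\tau<p$. The states in $S(\tau)D$ are smooth and compactly supported in $J$, so $S(\tau)D\subset F\times F$ for some $F$. The claim follows from \eqref{rules}.

\medskip
{\bf Step 3.} \emph{We have $G_0\subset\bR(0,T_\omega-2l)$.}

We will move $E_N$ into one short arc, by a number of local operations that does not depend on $N$. Let $r=\lfloor2l/d\rfloor+1\le3l/d$. The arcs $J_j=2lj/r+J$, $1\le j\le r$, cover $\T$, and consecutive ones overlap. Let $(\chi_j)$ be a smooth partition of unity with $\chi_j\in C_c^\infty(J_j)$. Let $e^1,\dots,e^{2N}$ be trigonometric polynomials forming a basis of $E_N$, and put $e_0^i=e^i$.

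For $1\le j\le r-1$, let $\tilde e_j^i=(\chi_{j+1}+\dots+\chi_r)e^i$. Choose a symplectic subspace of $C_c^\infty(J_j\cap J_{j+1})$, of dimension $4N$, that is $\sigma$-orthogonal to $\tilde e_j^1,\dots,\tilde e_j^{2N}$. Let $(\alpha^i,\beta^i)$ be a symplectic basis of it, with $\sigma(\alpha^i,\beta^k)=\delta_{ik}$. Set
$$
\gamma_{ik}=\sigma(e^i,e^k)-\sigma(\tilde e_j^i,\tilde e_j^k),\qquad
e_j^i=\tilde e_j^i+\alpha^i+\frac12\sum_k\gamma_{ki}\beta^k .
$$
Then $(e_j^i)_i$ has the same Gram matrix as $(e^i)_i$. Moreover $e_j^i-e_{j-1}^i\in C_c^\infty(J_j)$ and $e_{r-1}^i\in C_c^\infty(J_r)$.

Since $\sigma(e_j^i,\beta^k)=\delta_{ik}$, no nontrivial combination of the $e_j^i$ is $\sigma$-orthogonal to $C_c^\infty(J_j\cap J_{j+1})$. Likewise, by analyticity, no nontrivial combination of the $e_0^i$ is $\sigma$-orthogonal to $C_c^\infty(J_1)$.

We can thus choose a symplectic $D_j\subset C_c^\infty(J_j)$ that contains all the $e_j^i-e_{j-1}^i$, and is so large that both families $(e_{j-1}^i)_i$ and $(e_j^i)_i$ have linearly independent components in $D_j$, for the splitting $H=D_j\oplus D_j^\sigma$. Their components in $D_j^\sigma$ coincide, so their components in $D_j$ have the same Gram matrix. Witt's theorem gives $h_j\in\Sp(D_j)$ with $h_je_{j-1}^i=e_j^i$ for all $i$.

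The product $h=h_{r-1}\cdots h_1$ maps $E_N$ onto a symplectic subspace $D\subset C_c^\infty(J_r)$. By Step 2 and \eqref{rules},
$$
\Sp(E_N)=h^{-1}\Sp(D)h\subset\bR\big(0,11p(2r-1)\big)\subset\bR(0,T_\omega-2l).
$$
We conclude by Lemma \ref{lem-alg}(i).

\medskip
{\bf Step 4.} \emph{From $G_0$ to $G$.}

If $\omega=\Omega$, take $0<\tau<T-4l$. Otherwise take $\tau=2l$. In both cases, the previous steps and \eqref{rules} give $G_0\subset\bR(\tau,T)$.

On the controls on $(0,\tau)$, the linear map $v\mapsto m(g_v)$ has dense range in $L^2(\T)$. Indeed, by \eqref{kv}, a function $\mu$ orthogonal to the range satisfies $\mu(t+x)+\mu(t-x)=0$ on $\omega\times(0,\tau)$. Applying $\partial_t\pm\partial_x$, we get $\mu'=0$ on the open sets $(0,\tau)\pm\omega$, which cover $\T$. So $\mu$ is constant, and hence zero.

The map $X\mapsto m_X$ from $\mathfrak g$ to $L^2(\T)$ has a bounded right inverse. It sends $\mu$ to the operator with kernel $(\mu(\xi)+\mu(\eta)-\bar\mu)/(2l)$, where $\bar\mu$ is the mean of $\mu$. Given $g\in G$, we can therefore find controls $v_n$ on $(0,\tau)$ and $X_n\to0$ in $\mathfrak g$ such that $m(e^{X_n}g)=m(g_{v_n})$. Then $e^{X_n}g\in G_0\,g_{v_n}\subset\bR(0,T)$, and so $g\in\bR(0,T)$.
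\end{proof}

\begin{remark}
The approximation is uniform in the initial state. For $T$ as in Theorem \ref{thm-dense}, $g\in G$ and $\epsilon>0$, one control gives $\|U_v(T)y-S(T)gy\|_H\le\epsilon\|y\|_H$ for all $y\in H$.
\end{remark}

\section{Exact controllability}

\subsection{The propagator}

The reflected rays in $\Omega$ are the curves $t\mapsto{\rm dist}_\T(\xi,t)$, labelled by $\xi\in\T$. The two rays passing through a point $(x,t)\in\Omega\times\R$ have labels $t+x$ and $t-x$. We consider the following assumptions.

\medskip
$(\cP_T)$: almost every pair of rays meets in $\omega\times(0,T)$, that is, $\Psi\big((\omega\cup-\omega)\times(0,T)\big)$ has full measure in $\T^2$.

$(\cP)$: the set $\omega\cup(l-\omega)$ has full measure in $\Omega$.
\medskip

The fibres of $\Psi$ are the orbits of $(x,t)\mapsto(x+l,t+l)$. Hence $(\cP_T)$ implies $(\cP)$, and the two are equivalent for $T\ge2l$. For $\omega=\Omega$, assumption $(\cP_T)$ holds if and only if $T\ge l$.

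\begin{theorem}\label{thm-local}
Let $T>0$. If $(\cP_T)$ holds, then every $g\in G$ close enough to $I$ equals $g_v$ for a control on $(0,T)$ with $\|v\|_{L^2}\le C\|g-I\|_\cA$. If $(\cP_T)$ fails, then $\cR(0,T)$ is meagre in $G$.
\end{theorem}

\begin{proof}
{\bf Case 1.} \emph{$(\cP_T)$ holds.}

For $X\in\mathfrak g$, define a control $\rho X$ as follows. It equals $4k_X(t+x,t-x)$ if $(x,t)$ is the first point of $\omega\times(0,T)$ at which the rays $t+x$ and $t-x$ meet, and it vanishes elsewhere. The linear map $\rho$ is bounded, and \eqref{kv} gives $X_{\rho X}=X$.

For $g\in G$ near $I$, we have $(\log g)^\dagger=\log(g^{-1})=-\log g$, so $\log g\in\mathfrak g$. Thus $X\mapsto\log g_{\rho X}$ maps a neighbourhood of $0$ in $\mathfrak g$ into $\mathfrak g$. By Lemma \ref{lem-flow} it is analytic, and its differential at $0$ is the identity. The inverse function theorem gives the result.

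\medskip
{\bf Case 2.} \emph{$(\cP_T)$ fails.}

There is then a symmetric set $\Sigma\subset\T^2$ of positive measure on which all the kernels $k_{X_v}$ vanish. Let $\psi_j$ be the step function on $\T^2$ whose values, on a uniform grid, are the entries of the $j$th Kronecker power of
$\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.
It is symmetric, $|\psi_j|=1$, and $\|\psi_j\|_\op=2l\,2^{-j/2}$.

Put $\phi_j=|\Sigma|^{-1/2}{\bf 1}_\Sigma\psi_j$, so that $\|\phi_j\|_{L^2}=1$. We also have $\|\phi_j\|_\op\to0$. To see this, approximate ${\bf 1}_\Sigma$ in $L^2$ by a finite sum of indicators of rectangles. Multiplying a kernel by one such indicator does not increase $\|\cdot\|_\op$, and the error is controlled by $\|\cdot\|_\op\le\|\cdot\|_{L^2}$.

Let $\mathcal F_R$ be the closure of $\{g_v:\|v\|_{L^2}\le R\}$, where $v$ ranges over controls on $(0,T)$. We have $\langle k_{X_v},\phi_j\rangle=0$. Apply \eqref{lowrank} to the integrand in \eqref{dyson}, and let first $j$ and then $N$ tend to infinity. This gives
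\begin{equation}\label{uniform}
\sup_{g\in\mathcal F_R}|\langle k_{g-I},\phi_j\rangle|\longrightarrow0 .
\end{equation}
Suppose that $\mathcal F_R$ has an interior point $g$, and let $X_j\in\mathfrak g$ have kernel $\phi_j$. For a fixed small $\epsilon>0$, all the operators $g_j=e^{\epsilon X_j}g$ belong to $\mathcal F_R$. We can write $g_j-g=\epsilon X_j+X_jY_j$, with $(Y_j)$ bounded in $\cA$. By \eqref{lowrank}, $\langle k_{g_j-g},\phi_j\rangle\to\epsilon$, which contradicts \eqref{uniform}. So each $\mathcal F_R$ is nowhere dense, and $\cR(0,T)$ is meagre.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-exact}
(i) Assume $(\cP)$, and let $T\ge T_\omega+2l$. Then an operator $U$ on $H$ is the propagator $U_v(T)$ of \eqref{wave} for some $v\in L^2(\omega\times(0,T))$ if and only if $S(-T)U\in G$. If $\omega=\Omega$, this holds for every $T>5l$.

(ii) If $(\cP)$ fails, then $\bigcup_{T>0}\cR(0,T)$ is a meagre, and hence proper, subset of $G$.

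(iii) If $0<T<2l$, then $\cR(0,T)$ does not contain $G_0$, even for $\omega=\Omega$.
\end{theorem}

\begin{proof}
(i) The condition is necessary by Lemma \ref{lem-flow}. Conversely, let $g\in G$. Assumption $(\cP_p)$ holds, so $\cR(0,p)$ is a neighbourhood of $I$ by Theorem \ref{thm-local}. By Theorem \ref{thm-dense}, the set $\cR(p,T)=\cR(0,T-p)$ is dense. It therefore contains an $h$ with $h^{-1}g\in\cR(0,p)$. Then $g=h(h^{-1}g)\in\cR(0,T)$.

(ii) Apply Theorem \ref{thm-local} to the integer values of $T$, and use Baire's theorem.

(iii) Choose $\epsilon>0$ and $t_1$ with $T/2<t_1<\min(T,l-\epsilon)$, and let $y=(0,{\bf 1}_{(0,\epsilon)})$. By Witt's theorem, there is $g\in G_0$ with $S(T)gy=y$. Suppose that $g=g_v$. The solution $w$ issued from $y$ then returns to $y$ at time $T$. By finite speed of propagation, forward and backward, it vanishes for $x\ge\epsilon+\min(t,T-t)$.

For $0<\kappa<\min(\epsilon,2t_1-T)$, consider the strip
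$$
\Sigma_\kappa=\{(x,t):\ 0<t<t_1,\ t+\epsilon-\kappa<x<t+\epsilon\}.
$$
The function $w_t-w_x$ equals $1$ on its base and $0$ on its top, and $(\partial_t+\partial_x)(w_t-w_x)=vw$. Hence $\iint_{\Sigma_\kappa}vw=-\kappa$.

On the other hand, $w(t+\epsilon,t)=0$ and $w$ is bounded in $H_0^1(\Omega)$, so $|w|\le C\kappa^{1/2}$ on $\Sigma_\kappa$. The Cauchy--Schwarz inequality gives $\kappa\le C\kappa\|v\|_{L^2(\Sigma_\kappa)}$. This is impossible for small $\kappa$.
\end{proof}

\begin{remark}
For $\omega=\Omega$, the infimum of the times for which $\cR(0,T)=G$ lies between $2l$ and $5l$. It is thus strictly larger than the optimal time $l$ of the local problem. We have not determined its value, and we do not claim that $T_\omega$ is optimal. The proofs use the periodicity of $S(t)$ and the Hilbert--Schmidt property of $W(t)$, and they give no result in higher dimension.
\end{remark}

\subsection{Finite families of states}

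For finitely many initial states, assumption $(\cP)$ is not needed. The proof combines global approximation with a local exact result, as is done for one state in \cite{ouz} and for Schr\"odinger equations in \cite{mn}.

\begin{theorem}\label{thm-family}
Let $\omega$ be any nonempty open set, and let $T\ge2T_\omega+2l$. Let $y^1,\dots,y^n\in H$ be linearly independent, and let $z^1,\dots,z^n\in H$. There is a control $v$ on $(0,T)$ with $U_v(T)y^i=z^i$ for all $i$ if and only if the $z^i$ are linearly independent and $\sigma(z^i,z^j)=\sigma(y^i,y^j)$ for all $i,j$.
\end{theorem}

\begin{proof}
The conditions are necessary because $U_v(T)$ is invertible and symplectic. Assume that they hold. Witt's theorem gives $g\in G_0$ with $S(T)gy^i=z^i$. It also gives an integer $N$ and $h\in G_0$ such that $hy^i\in E_N$ for all $i$. Let $e=(e^1,\dots,e^{2N})$ be a basis of $E_N$, and let operators act on families componentwise. It suffices to find $v$ with $g_vh^{-1}e=gh^{-1}e$.

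Let $\mathcal M\subset H^{2N}$ be the set of families with the same Gram matrix as $e$. Such families are linearly independent, so the Gram map is a submersion at each of them. Thus $\mathcal M$ is a submanifold of codimension $N(2N-1)$.

\medskip
{\bf Step 1.} \emph{On the controls on $(T_\omega,T_\omega+2l)$, the map $\Lambda v=X_ve$ is onto the tangent space $T_e\mathcal M$.}

The range of $\Lambda$ lies in $T_e\mathcal M$, because $X_v\in\mathfrak g$. Regard $e$ as a function $\T\to\R^{2N}$. Through $\sigma$, identify the dual of $H^{2N}$ with the functions $c\in L^2(\T;\R^{2N})$ of zero mean. Then
$$
(\Lambda^*c)(x,t)=\Theta_c(t+x,t-x),\qquad \Theta_c(\xi,\eta)=\big(c(\xi)-c(\eta)\big)\cdot\big(e(\xi)-e(\eta)\big).
$$
Since the time interval has length $2l$, we have $\|\Lambda^*c\|^2=\int_\omega\int_\T\Theta_c(\xi,\xi-2x)^2d\xi\,dx$.

Put $u(\xi,x)=e(\xi)-e(\xi-2x)$. No nontrivial combination of the $e^i$ is constant on an arc. So for each $\xi$, the vectors $u(\xi,x)$, $x\in J$, span $\R^{2N}$. The continuous matrix $\Gamma(\xi)=\int_Juu^{\top}dx$ is therefore invertible, and
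\begin{equation}\label{fredholm}
\Gamma(\xi)c(\xi)=\int_J\Theta_c(\xi,\xi-2x)\,u\,dx+\int_Juu^{\top}c(\xi-2x)\,dx .
\end{equation}
The last term is a continuous function of $\xi$, and it defines a compact operator $\mathcal K$ on $L^2$. Thus $\|c\|\le C\|\Lambda^*c\|+C\|\mathcal Kc\|$. It follows that $\Lambda^*$, and hence $\Lambda$, has closed range.

Suppose that $\Lambda^*c=0$. By \eqref{fredholm}, $c$ is continuous, and so $\Theta_c(\xi,\eta)=0$ whenever $\xi-\eta\in2J$. Given $\xi_0$, choose $\eta_1,\dots,\eta_{2N}\in\xi_0-2J$ so that the vectors $e(\xi_0)-e(\eta_k)$ form a basis. For $\xi$ near $\xi_0$, the equations $\Theta_c(\xi,\eta_k)=0$ form an invertible linear system for $c(\xi)$, with analytic coefficients. Hence $c$ is analytic, and $\Theta_c$ vanishes on all of $\T^2$. Applying $\partial_\xi\partial_\eta$, we get
$$
c'(\xi)\cdot e'(\eta)+c'(\eta)\cdot e'(\xi)=0 .
$$
The vectors $e'(\eta)$ span $\R^{2N}$, so $c'=Me'$ for a constant matrix $M$, and $M$ is antisymmetric. Thus $\dim\ker\Lambda^*\le N(2N-1)$. Comparing codimensions, we conclude that the range of $\Lambda$ is $T_e\mathcal M$.

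\medskip
{\bf Step 2.} \emph{Conclusion.}

By Step 1, the map $(v,\tilde e)\mapsto(\tilde e,g_v\tilde e)$, defined for $\tilde e\in\mathcal M$ and with values in $\mathcal M\times\mathcal M$, is a submersion at $(0,e)$. So $e$ has a neighbourhood $\mathcal U$ in $\mathcal M$ in which any point is sent to any other by some element of $\cR(T_\omega,T_\omega+2l)$.

By Theorem \ref{thm-dense} and \eqref{rules}, we can choose $g_1\in\cR(0,T_\omega)$ close to $h$, and $g_3\in\cR(T_\omega+2l,T)$ close to $gh^{-1}$. Then $g_1h^{-1}e$ and $g_3^{-1}gh^{-1}e$ both lie in $\mathcal U$, and some $g_2\in\cR(T_\omega,T_\omega+2l)$ sends the first to the second. The operator $g_3g_2g_1\in\cR(0,T)$ sends $h^{-1}e$ to $gh^{-1}e$, as required.
\end{proof}

\subsection{The semilinear case}

Let $\Phi_v:H\to H$ be the flow from time $0$ to time $T$ of the equation
\begin{equation}\label{semi}
w_{tt}=w_{xx}+v(x,t)w+f(w),\qquad w(0,t)=w(l,t)=0 .
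\end{equation}
The next result prescribes the first-order response of \eqref{semi} to all perturbations of a given initial state. It does not prescribe the final state $\Phi_v(y_0)$ itself.

\begin{theorem}
Let $\omega=\Omega$ and $T>5l$, and let $f\in C^2(\R)$ have a bounded derivative. Then, for every $y_0\in H$,
$$
\{D\Phi_v(y_0):\ v\in L^2(\Omega\times(0,T))\}=S(T)\,G .
$$
\end{theorem}

\begin{proof}
Since $H_0^1(\Omega)\subset L^\infty(\Omega)$, the flow is of class $C^1$. Its differential is $D\Phi_v(y_0)=U_{v+f'(w)}(T)$, where $w$ is the solution issued from $y_0$. This operator lies in $S(T)G$ by Lemma \ref{lem-flow}.

Conversely, let $g\in G$. By Theorem \ref{thm-exact}, there is a control $q$ on $(0,T)$ with $g_q=g$. The function $s\mapsto f(s)-sf'(s)$ is of class $C^1$ and grows at most linearly. So the Dirichlet problem
$$
w_{tt}=w_{xx}+qw+f(w)-wf'(w)
$$
has a solution on $[0,T]$ issued from $y_0$. This $w$ solves \eqref{semi} for $v=q-f'(w)\in L^2$, and $D\Phi_v(y_0)=U_q(T)=S(T)g$.
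\end{proof}

\subsection{Example}

Take $\omega=\Omega$ and $T=6l$, so that $S(T)=I$. Let $(\alpha_j,\beta_j)$ be the $j$th sine coefficients of $(w_1,w_2)$. By Theorem \ref{thm-exact}, each of the following operations is performed exactly by a control that does not depend on the initial state.

\begin{enumerate}
\item Permute finitely many of the pairs $(\alpha_j,\beta_j)$, and leave all the others unchanged. This operator belongs to some $\Sp(E_N)$.
\item Replace each $(\alpha_j,\beta_j)$ by $(\gamma_j\alpha_j,\gamma_j^{-1}\beta_j)$, where $\gamma_j\ne0$ and $\sum_j j^2(\gamma_j-1)^2<\infty$. This operator is symplectic, and it belongs to $G_0$ because $\sum_j\lambda_j^2\big((\gamma_j-1)^2+(\gamma_j^{-1}-1)^2\big)$ is finite.
\item Undo the effect of a known square integrable potential $q$ that has acted during $(0,2kl)$, for an arbitrarily large integer $k$. The target is $g_q^{-1}\in G$. After the additional time $6l$, every solution is back at its initial state.
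\end{enumerate}

The same operations can be performed from $\omega=(0,l/2)$, which satisfies $(\cP)$, in any time $T\ge T_\omega+2l$ that is a multiple of $2l$. By contrast, $\omega=(\epsilon,l-\epsilon)$ does not satisfy $(\cP)$, however small $\epsilon>0$ is, because two rays with close labels meet only near the ends of $\Omega$. For this region and large $T$, the set $\cR(0,T)$ is dense but meagre in $G$, while finite families remain exactly controllable by Theorem \ref{thm-family}.

\end{document}
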